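\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\HT}{\mathrm{HT}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Iterative Thresholding for Tensor Completion\\ with Adaptively Corrupted Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
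We give a polynomial-time algorithm for completing a low-rank tensor when an adversary sees the sampled entries and then overwrites an $\epsilon$ fraction of them in every slice. We assume the tensor has order $k\ge 3$ and the form
$$T=(U_1\otimes\cdots\otimes U_k)\,G^*,$$
where the factors $U_j\in\R^{n\times r}$ are orthonormal and $\mu$-incoherent and the core $G^*$ is arbitrary. From $n^{k/2}\,\mathrm{poly}(\mu,r)\log^2 n$ random entries, the algorithm converges linearly to $T$ whenever $\epsilon\le c\,(\mu r)^{-(k-1)}$. This corruption rate is optimal up to a constant, and the exponent $k/2$ is optimal under the standard conjecture on noisy $k$-XOR. No condition number enters the bounds, which to our knowledge is new even without corruption.

We also study factors with bounded fourth moments, which include random subspaces. For these the algorithm tolerates a constant $\epsilon$ that does not depend on the rank. Both results are stable under dense noise.
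\end{abstract}

\section{Introduction}
Completing a low-rank tensor from a random sample of its entries is a basic problem in high-dimensional learning \cite{BM16,JO14,MS18,YZ16}. For an $n\times n\times n$ tensor, unfolding into a matrix and applying matrix completion \cite{CR09} takes about $n^2$ entries. Algorithms that use the tensor structure need only about $n^{3/2}$ \cite{BM16,CLPC22,LM20,PS17,TMPTC22,XY19}. A separate line of work recovers tensors with grossly corrupted entries \cite{CLX23,DTMC23,HMGW15}, but it observes the whole tensor or works through unfoldings. This paper asks whether robustness is possible at the smaller sample size, against an adversary who knows which entries were sampled.

A \emph{slice} of $[n]^k$ is a set $\{\omega:\omega_a=i\}$, where $a\in[k]$ and $i\in[n]$.

\begin{definition}[Slice-wise $\epsilon$-Contamination Model]\label{def:model}
Fix a tensor $T\in\R^{[n]^k}$. Each position is placed in the set $\Omega$ independently with probability $p$ and given the label $y_\omega=T_\omega+\xi_\omega$, where $\xi$ is noise. An adversary inspects $T$, $\Omega$ and $\xi$. It chooses $\Gamma\subseteq\Omega$ with at most $b=\lfloor \epsilon p n^{k-1}\rfloor$ positions in each slice, and replaces their labels by arbitrary numbers. The algorithm receives $\Omega$ and the labels. We write $m=pn^k$ for the expected sample size.
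\end{definition}

A limit per slice is needed, since a slice whose labels are all overwritten cannot be recovered. The following two results are representative of what is known without an adversary.

\begin{theorem}[\cite{PS17}, informal]
A third-order tensor with $r$ orthogonal, $\mu$-incoherent components can be recovered exactly in polynomial time from $rn^{3/2}(\mu\log n)^{O(1)}$ random entries.
\end{theorem}

\begin{theorem}[\cite{XY19}, informal]
A $\mu$-incoherent third-order tensor of multilinear rank $(r,r,r)$, whose unfoldings have condition number $\kappa$, can be recovered by spectral initialization and gradient descent from $n^{3/2}\,\mathrm{poly}(\mu,r,\kappa,\log n)$ random entries.
\end{theorem}

Spectral initialization is fragile at this sample size. It draws all of its information from pairs of observed entries that agree in two indices, and only about an $n^{-1/2}$ fraction of the sample belongs to such a pair. An adaptive adversary can overwrite all of these entries (Proposition~\ref{prop:collision}). The sum-of-squares estimator of Barak and Moitra \cite{BM16} does not depend on such pairs, but it gives only approximate recovery. Our main result gives recovery to any accuracy in the model of Definition~\ref{def:model}, with no assumption of orthogonal components or good conditioning.

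\subsection{Contributions}
Our algorithm alternates between discarding the entries of largest loss and solving a semidefinite relaxation of least squares on the rest. We prove three results about it.
\begin{enumerate}
\item It recovers every incoherent tensor at corruption rate $\epsilon\le c(\mu r)^{-(k-1)}$ (Theorem~\ref{thm:main}). No estimator improves this rate by more than a constant factor (Proposition~\ref{prop:lower}).
\item It tolerates a rank-independent constant $\epsilon$ when the factors have bounded fourth moments (Theorem~\ref{thm:regular}), and in particular when they are random (Corollary~\ref{cor:haar}).
\item Without corruption, one semidefinite program recovers every incoherent tensor exactly, whatever its condition number (Corollary~\ref{cor:clean}).
\end{enumerate}
The main technical step is Theorem~\ref{thm:rip}. It shows that random sampling nearly preserves the distance from $T$ to every other incoherent tensor, and that this has a constant-degree sum-of-squares proof. The error is multiplicative, so the same sample can be used at every scale. To our knowledge, no earlier polynomial-time algorithm recovers general incoherent third-order tensors from $o(n^2)$ entries under Definition~\ref{def:model}.

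\begin{table}[!htb]
\centering
\caption{Efficient algorithms for third-order tensors. Sample sizes omit factors of $\mathrm{poly}(\mu,r,\log n)$. Here $\kappa$ is the relevant condition number, and ``exact'' includes linear convergence to $T$.}
\begin{tabular}{|c|c|c|c|c|}\hline
Reference & Tensor & Entries & Gross corruption & Recovery\\\hline
\cite{BM16} & incoherent components & $n^{3/2}$ & enters the error bound & approximate\\\hline
\cite{PS17,KP20} & orthogonal or random & $n^{3/2}$ & none & exact\\\hline
\cite{XY19,LM20,TMPTC22} & well-conditioned & $n^{3/2}\mathrm{poly}(\kappa)$ & none & exact\\\hline
\cite{CGJ17} on an unfolding & incoherent & $n^2$ & fixed before sampling & exact\\\hline
\cite{DTMC23} & well-conditioned & $n^3$ & adversarial & exact\\\hline
Theorem~\ref{thm:main} & incoherent & $n^{3/2}$ & chosen after sampling & exact\\\hline
\end{tabular}
\end{table}

\textbf{Paper Outline:} Section~\ref{sec:prelim} fixes notation and reviews related work. Section~\ref{sec:main} contains the algorithm, the formal results and a proof sketch. Full proofs are in Appendices~\ref{app:main}--\ref{app:prob}, and the standard inequalities they use are stated in Appendix~\ref{app:tools}.

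\section{Preliminaries}\label{sec:prelim}
\subsection{Mathematical Notation and Background}
\textbf{Notation.} The order $k\ge3$ is fixed and $n\ge3$. An event holds \emph{with high probability} (w.h.p.) if it has probability at least $1-n^{-A}$, where $A$ is any constant chosen in advance. The constants $c,C$ and those hidden by $\lesssim$ may depend on $k$ and $A$. We write $\norm{\cdot}$ for the Euclidean (Frobenius) norm of an array, $\op{\cdot}$ for the spectral norm, and $\circ$ for the entrywise product. Throughout,
$$h=\lfloor (k-1)/2\rfloor,\qquad \rho=\mu r/n,\qquad d=pn^{k/2}.$$

\textbf{Tensors.} For $B\subseteq[n]^k$ and a tensor $z$, let $z_B$ equal $z$ on $B$ and zero elsewhere, and let $z(B)=\sum_{\omega\in B}z_\omega$. The set $B$ is \emph{$s$-sparse} if it has at most $s$ positions in each slice. A mode-$j$ \emph{fiber} is obtained by fixing every index except the $j$th. The operator $M_1\otimes\cdots\otimes M_k$ applies the matrix $M_j$ along mode $j$.

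\begin{definition}[Incoherence]
A tensor $T$ is $(\mu,r)$-incoherent if $T=(U_1\otimes\cdots\otimes U_k)G^*$ for some $G^*\in\R^{[r]^k}$, where each $U_j\in\R^{n\times r}$ has orthonormal columns and rows of squared norm at most $\rho$.
\end{definition}
Necessarily $\mu\ge1$. The core may be ill-conditioned or rank-deficient.

\textbf{Pseudo-expectations.} Let $R\ge\norm{T}$ be known. We introduce variables $V_1,\dots,V_k\in\R^{n\times r}$ and $G\in\R^{[r]^k}$, together with scalar slack variables. Writing $v_{j,i}$ for the $i$th row of $V_j$, we impose
\begin{equation}\label{eq:constraints}
V_j^\top V_j=I_r,\qquad \norm{v_{j,i}}^2+s_{j,i}^2=\rho,\qquad \norm{G}^2+s_0^2=R^2 .
\end{equation}
Define the tensors of polynomials
$$X=(V_1\otimes\cdots\otimes V_k)G,\qquad \Delta=X-T .$$
We write $f\equiv g$ if $f-g$ is a polynomial combination of the constraints, and $f\preceq g$ if $g-f\equiv q$ for a sum of squares $q$. All such identities in this paper have degree at most $8k$. If $0\preceq f\preceq g$ and $0\preceq f'\preceq g'$, then $ff'\preceq gg'$. Lagrange's identity gives $\ip{x,x'}^2\preceq\norm{x}^2\norm{x'}^2$, and every nonnegative quadratic form is a sum of squares.

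\begin{definition}[Pseudo-expectation \cite{BBHKSZ12}]
Let $\cP$ be the set of linear functionals $\pE$ on polynomials of degree at most $8k$ such that $\pE 1=1$, $\pE$ is nonnegative on squares, and $\pE$ vanishes on multiples of the constraints.
\end{definition}
The set $\cP$ is the feasible region of a bounded semidefinite program of size $n^{O(1)}$. It contains evaluation at $(U_1,\dots,U_k,G^*)$, where $X=T$. For $\pE\in\cP$, the relation $f\preceq g$ implies $\pE f\le\pE g$. The Cauchy--Schwarz inequality $(\pE\ip{x,x'})^2\le\pE\norm{x}^2\,\pE\norm{x'}^2$ also holds. In particular,
\begin{equation}\label{eq:round}
\norm{\pE X-T}^2\le\pE\norm{\Delta}^2 .
\end{equation}

\textbf{Probability.} We call a random tensor $W$ \emph{admissible} if its entries are i.i.d., centered, bounded by $1$ in absolute value, and of variance at most $p$. The main example is $W_\omega=\mathbf 1\{\omega\in\Omega\}-p$.

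\subsection{Related Work}
Barak and Moitra \cite{BM16} connected tensor completion to the refutation of random XOR formulas, and bounded the Rademacher complexity of a sum-of-squares relaxation. Exact recovery by such relaxations was proved through dual certificates, by Potechin and Steurer \cite{PS17} for orthogonal components and by Kivva and Potechin \cite{KP20} for random ones. Their dependence on the rank is better than ours, and \cite{KP20} allows rank above $n$. Yuan and Zhang \cite{YZ16} need no condition number, but they minimize the tensor nuclear norm, which is NP-hard to compute. The guarantees for nonconvex methods \cite{CLPC22,JO14,LM20,TMPTC22,XY19} depend on a condition number.

For corrupted tensors, \cite{CLX23,DTMC23} analyze gradient methods with all entries observed, and \cite{HMGW15} analyzes a convex program built from unfoldings. One can also apply robust matrix completion \cite{CGJ17,YPCC16} to an unfolding. This requires a small corruption rate in each row and column of the unfolded matrix, whereas our adversary can overwrite whole columns.

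Iterative thresholding with a full least-squares solve was analyzed for linear regression by Bhatia, Jain and Kar \cite{BJK15}, using eigenvalue bounds over subsets of the data. Our convergence proof follows their outline. It uses the comparison between retained corrupted points and discarded clean points, which is applied to non-linear models in \cite{SS19,RG24}. Our thresholding rule is the order-$k$ version of the row-and-column rule of Yi, Park, Chen and Caramanis \cite{YPCC16}.

Lemma~\ref{lem:cert} is a version of the standard spectral certificate for random tensors \cite{AOW15,BM16,HSS15}. We prove it in the form we need. For matrices, bounding the sampling error of a Hadamard product by the spectral norm of the mask appears in \cite{BJ14,CL19}, and treating the tangent space separately goes back to \cite{CR09}.

\section{Iterative Thresholding for Tensor Completion}\label{sec:main}
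We begin with uncorrupted data, where the main estimate is easiest to see. We then add corruption, first for incoherent factors and then for factors with bounded fourth moments. Our upper bounds use the sample size
\begin{equation}\label{eq:sample}
m\ \ge\ C\,\mu^k r^{k+h}\,n^{k/2}\log^2 n .
\end{equation}
For $k=3$ this is $C\mu^3r^4n^{3/2}\log^2n$. Since $m\le n^k$, condition \eqref{eq:sample} forces $\rho\le1$, and it forces $n$ to be large when $C$ is large.

\subsection{Warm-up: Completion without Corruption}
\begin{theorem}\label{thm:rip}
Let $T$ be $(\mu,r)$-incoherent, let $W$ be admissible, and fix $\theta\in(0,1)$. Suppose \eqref{eq:sample} holds with $C$ large enough in terms of $\theta$. Then w.h.p., for all $\pE\in\cP$,
$$\bigl|\pE\ip{W,\Delta\circ\Delta}\bigr|\le\theta p\,\pE\norm{\Delta}^2 .$$
In particular, w.h.p.\ all $\pE\in\cP$ satisfy $(1-\theta)p\,\pE\norm{\Delta}^2\le\pE\norm{\Delta_\Omega}^2\le(1+\theta)p\,\pE\norm{\Delta}^2$.
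\end{theorem}

\begin{corollary}\label{cor:clean}
Let $T$ be $(\mu,r)$-incoherent, with $\xi=0$ and $\Gamma=\emptyset$. Under \eqref{eq:sample}, w.h.p.\ every minimizer of $\sum_{\omega\in\Omega}\pE(X_\omega-y_\omega)^2$ over $\cP$ satisfies $\pE X=T$.
\end{corollary}
Indeed, the minimum is zero, so Theorem~\ref{thm:rip} gives $\pE\norm{\Delta}^2=0$ and \eqref{eq:round} applies.

\subsection{Completing Incoherent Tensors}
\begin{definition}[Slice Thresholding Operator]
Given losses $(\zeta_\omega)_{\omega\in\Omega}$ and a slice $\Sigma$, let $\mathrm{top}(\Sigma)$ be the $2b$ positions of $\Sigma\cap\Omega$ with the largest losses. Ties are broken arbitrarily, and all positions are taken if there are fewer than $2b$. Define
$$\HT(\zeta;b)=\{\omega\in\Omega:\ \omega\notin\mathrm{top}(\Sigma)\text{ for at least one slice }\Sigma\ni\omega\}.$$
\end{definition}
A position is discarded only if its loss is among the largest in all $k$ of its slices. The discarded set is therefore $2b$-sparse.

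\begin{algorithm}
\caption{Iterative Thresholding for Tensor Completion}\label{alg}
\textbf{input:} Labels $(y_\omega)_{\omega\in\Omega}$, parameters $\mu,r,b,R$, and accuracy $\delta\in(0,R)$.\\
\textbf{output:} An estimate $\widehat T$ of $T$.
\begin{algorithmic}[1]
\State $\zeta^{(0)}_\omega\gets y_\omega^2$ for all $\omega\in\Omega$
\State $t_*\gets\lceil\log_2(R/\delta)\rceil$
\For{$t=0,\dots,t_*-1$}
\State $S^{(t)}\gets\HT(\zeta^{(t)};b)$ \Comment{Discard large losses}
\State $\pE_{t+1}\gets\arg\min_{\pE\in\cP}\sum_{\omega\in S^{(t)}}\pE(X_\omega-y_\omega)^2$ \Comment{Semidefinite program}
\State $\zeta^{(t+1)}_\omega\gets\pE_{t+1}(X_\omega-y_\omega)^2$ for all $\omega\in\Omega$
\EndFor
\end{algorithmic}
\textbf{return:} $\widehat T=\pE_{t_*}X$
\end{algorithm}

\noindent\textbf{Runtime.} Each of the $\lceil\log_2(R/\delta)\rceil$ iterations sorts the slices and solves one semidefinite program of size $n^{O(1)}$. Such programs are solved to accuracy $2^{-q}$ in time polynomial in $q$ and the input length. As is customary for sum-of-squares algorithms, we suppress this numerical error.

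\begin{theorem}\label{thm:main}
Let $T$ be $(\mu,r)$-incoherent. Suppose \eqref{eq:sample} holds and $\epsilon\le c\,(\mu r)^{-(k-1)}$. Then w.h.p.\ over $\Omega$, for every noise tensor $\xi$ and every action of the adversary, Algorithm~\ref{alg} returns $\widehat T$ with
\begin{equation}\label{eq:main}
\norm{\widehat T-T}\le\delta+21\,\norm{\xi_\Omega}/\sqrt p .
\end{equation}
\end{theorem}
Without noise the error is at most $\delta$, and the sample size does not depend on $\delta$. The number of iterations does not depend on the size of the corrupted labels.

\begin{proof}[Proof sketch]
The difficulty in Theorem~\ref{thm:rip} is that a difference of incoherent tensors need not be flat. It can be supported on a single slice. We split $\Delta$ into $2^k$ pieces by projecting each mode onto the column space of $U_j$ or onto its complement. If a piece uses the complement in mode $a$, then $T$ does not contribute to it. The piece is then a projection of $X$ alone, and it has flat factors in every mode other than $a$.

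Now expand $\Delta\circ\Delta$ into products of two pieces. In almost every product, the two exceptional modes can be chosen to be different. Every mode then carries at least one flat factor, and a spectral certificate for $W$ applies. The remaining $k$ products involve only the true factors, so the matrix Bernstein inequality controls them slice by slice.

The same decomposition shows that a $3b$-sparse set carries little of the energy of $\Delta$. Finally, each corrupted entry that survives thresholding can be charged to a clean entry of larger loss in one of its slices. The surviving corruption is thus comparable to the current error and is supported on a sparse set. The next solve halves the error.
\end{proof}

For random noise, the error is much smaller than the noise level.

\begin{corollary}\label{cor:gauss}
In Theorem~\ref{thm:main}, suppose the $\xi_\omega$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\Omega$. Then w.h.p.
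$$\frac{\norm{\widehat T-T}}{n^{k/2}}\ \lesssim\ \frac{\delta}{n^{k/2}}+\sigma\log n\sqrt{\frac{r^{k-1}n^{k/2}}{m}}+\sigma\epsilon\sqrt{(\mu r)^{k-1}\log(1/\epsilon)} .$$
\end{corollary}

\subsection{Completing Tensors with Regular Factors}
Incoherent subspaces can contain sparse vectors, and this is why $\epsilon$ must decay with the rank. The following condition excludes such vectors. It is the bound on the variance of quadratic forms used in robust covariance estimation \cite{DKKLMS16}.

\begin{definition}
Let $L\ge1$. An orthonormal $U\in\R^{n\times r}$ with rows $u_i$ is \emph{$L$-regular} if
$$\sum_{i\in[n]}\ip{u_iu_i^\top-I_r/n,\,M}^2\le\frac Ln\norm{M}^2\qquad\text{for all }M\in\R^{r\times r}.$$
\end{definition}
To use this condition, put $z_{j,i}=\mathrm{vec}(v_{j,i}v_{j,i}^\top-I_r/n)$. We add slack matrices $Z_j\in\R^{r^2\times r^2}$ to the variables, and add to \eqref{eq:constraints} the constraints
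\begin{equation}\label{eq:extra}
\sum_{i\in[n]}z_{j,i}z_{j,i}^\top+Z_jZ_j^\top=\frac Ln I_{r^2}\qquad(j\in[k]).
\end{equation}

\begin{theorem}\label{thm:regular}
Let $T$ be $(\mu,r)$-incoherent with $L$-regular factors. There are $c,C>0$, depending only on $k$, $A$ and $L$, with the following property. If \eqref{eq:sample} holds and $\epsilon\le c$, then the conclusion of Theorem~\ref{thm:main} holds for Algorithm~\ref{alg} with the added constraints \eqref{eq:extra}.
\end{theorem}

\begin{corollary}\label{cor:haar}
Let each $U_j$ span a uniformly random $r$-dimensional subspace, and let the core be arbitrary. Suppose $m\ge C(r+\log n)^kr^hn^{k/2}\log^2n$ and $\epsilon\le c$. Then w.h.p.\ the algorithm of Theorem~\ref{thm:regular}, run with $L=48$ and a suitable $\mu=O(1+(\log n)/r)$, satisfies \eqref{eq:main}.
\end{corollary}

\subsection{Limits of Recovery}
\begin{proposition}[Corruption rate]\label{prop:lower}
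Suppose $\mu\ge2$, \eqref{eq:sample} holds, and $\epsilon\ge2^k(\mu r)^{-(k-1)}$. There are two distinct $(\mu,r)$-incoherent tensors such that w.h.p.\ the adversary can turn the noiseless labels of either one into those of the other.
\end{proposition}

In \emph{noisy $k$-XOR}, a vector $x\in\{\pm1\}^n$ is hidden. Each product $x_{\omega_1}\cdots x_{\omega_k}$ is revealed with probability $p$, with its sign flipped independently with a constant probability. It is conjectured that recovering $\pm x$ in polynomial time requires $n^{k/2-o(1)}$ products. A lower bound of this order is known for statistical algorithms \cite{FPV15}.

\begin{proposition}[Sample size]\label{prop:xor}
Suppose $\epsilon pn^{k-1}\ge C\log n$. An algorithm that achieves $\norm{\widehat T-T}<1$ under Definition~\ref{def:model}, for $\mu=r=1$ and $\xi=0$, solves noisy $k$-XOR with flip probability $\epsilon/2$ at the same $p$.
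\end{proposition}

The last proposition concerns the initialization used in \cite{CLPC22,TMPTC22,XY19}. It takes the leading eigenvectors of the Gram matrix of a zero-filled unfolding, with the diagonal removed or rescaled.

\begin{proposition}[Spectral initialization]\label{prop:collision}
Let $k=3$, $pn\le1/3$, and $\epsilon\ge C\bigl(pn+\log n/(pn^2)\bigr)$. Then w.h.p.\ the adversary can make all three of these $n\times n$ Gram matrices diagonal.
\end{proposition}
When $m=n^{3/2}\,\mathrm{polylog}(n)$, this attack needs only $\epsilon=n^{-1/2}\,\mathrm{polylog}(n)$.

\section{Discussion}
We have shown that adaptive corruption does not raise the sample exponent of efficient tensor completion, up to the largest order of corruption at which incoherent tensors are identifiable. Several questions remain. We do not claim that the powers of $\mu$ and $r$ in \eqref{eq:sample} are optimal. The constant in Theorem~\ref{thm:regular} is small, and the exact breakdown point for random factors is unknown to us. Our semidefinite programs are also too large for practical use. A fast algorithm with the same guarantee would need a new initialization, in view of Proposition~\ref{prop:collision}.

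\appendix
\section{Proofs for Incoherent Tensors}\label{app:main}
\textbf{Notation.} Let $\Pi_j=U_jU_j^\top$ and $\Pi_j^\perp=I_n-\Pi_j$. When applied to a tensor, they act along mode $j$. For $J\subseteq[k]$, let $\Delta^J$ be obtained from $\Delta$ by applying $\Pi_j^\perp$ for $j\in J$ and $\Pi_j$ for $j\notin J$. Then
$$\Delta=\sum_J\Delta^J,\qquad\norm{\Delta}^2=\sum_J\norm{\Delta^J}^2 .$$
A \emph{split} consists of a mode $a$ and a partition $[k]\setminus\{a\}=I\cup I'$ with $|I'|=h$. Given a split, we write positions as $(i,j,l)\in[n]\times[n]^I\times[n]^{I'}$, and we let $W_i$ be the matrix $(W_{ijl})_{j,l}$. We say that $W$ is \emph{$\lambda$-certified} if, for every split, the polynomial
\begin{equation}\label{eq:cert}
\lambda^2\norm{P}^2\norm{Q}^2-\sum_{i\in[n]}\ip{W_i,PQ^\top}^2
\end{equation}
is a sum of squares in the entries of $P$ and $Q$. Here $P$ and $Q$ may have any common number of columns. By Lemma~\ref{lem:cert}, an admissible $W$ is w.h.p.\ $\lambda$-certified with $\lambda^2\lesssim d\log n$.

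\subsection{Proof of Theorem~\ref{thm:rip}}
\begin{definition}
A \emph{frame} is an $n\times r$ matrix $F$ of polynomials of degree at most one, such that every row $f$ satisfies $\norm{f}^2\preceq4\rho$, and $\norm{Fx}^2\preceq\norm{x}^2$ for polynomial vectors $x$. A tensor $Y$ of polynomials is \emph{$a$-factored} if
$$Y=(F_1\otimes\cdots\otimes F_{a-1}\otimes I_n\otimes F_{a+1}\otimes\cdots\otimes F_k)\,x,$$
where the $F_j$ are frames and $x$ is an array of polynomials of degree at most $k+1$ with $\norm{x}^2\preceq\norm{\Delta}^2$.
\end{definition}
Applying the second property of a frame to the basis vectors gives $\norm{F}^2\preceq r$.

\begin{lemma}\label{lem:factored}
If $a\in J$, then $\Delta^J$ is $a$-factored. The tensor $\Delta^\emptyset$ is $a$-factored for every $a$.
\end{lemma}
\begin{proof}
The constant matrix $U_j$ is a frame. We check that $\Pi_jV_j$ and $\Pi_j^\perp V_j$ are frames, dropping the subscript $j$. The second property follows from $\norm{\Pi Vx}^2+\norm{\Pi^\perp Vx}^2\equiv\norm{x}^2$. The $i$th row of $\Pi V$ is $V^\top w$, where $w$ is the $i$th column of $\Pi$ and $\norm{w}^2\le\rho$. Since
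$$\norm{w}^2-\norm{V^\top w}^2\equiv\norm{w-VV^\top w}^2,$$
we have $\norm{V^\top w}^2\preceq\rho$. The $i$th row of $\Pi^\perp V$ is $v_i-V^\top w$, and $\norm{v_i-V^\top w}^2\preceq2\rho+2\rho$.

Suppose $a\in J$. As $\Pi_a^\perp T=0$, the tensor $\Delta^J$ equals the same projection of $X$. Take $F_j=\Pi_j^\perp V_j$ for $j\in J\setminus\{a\}$ and $F_j=\Pi_jV_j$ for $j\notin J$. Let $x$ be $G$ with $\Pi_a^\perp V_a$ applied along mode $a$. Using $V_j^\top V_j\equiv I_r$,
$$\norm{x}^2\equiv\norm{\Pi_a^\perp X}^2=\norm{\Pi_a^\perp\Delta}^2\preceq\norm{\Delta}^2 .$$
For $J=\emptyset$, take $F_j=U_j$. Let $x$ be $\Delta$ with $\Pi_a$ applied along mode $a$ and $U_j^\top$ along each other mode. This is a fixed linear contraction of $\Delta$, so $\norm{x}^2\preceq\norm{\Delta}^2$.
\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $W$ be $\lambda$-certified. Let $Y$ be $a$-factored and $Y'$ be $a'$-factored, where $a\ne a'$. Then for all $\pE\in\cP$,
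$$\bigl|\pE\ip{W,Y\circ Y'}\bigr|\le\lambda(4\rho)^{k/2}r^{h/2}\,\pE\norm{\Delta}^2,\qquad
\bigl|\pE\ip{W,Y}\bigr|\le\lambda r^{(k-1)/2}\bigl(\pE\norm{\Delta}^2\bigr)^{1/2}.$$
\end{lemma}
\begin{proof}
Choose a split $(a,I,I')$ with $a'\in I$. Let $Y$ have frames $F_c$ and array $x$. Let $Y'$ have frames $H_c$ and array $x'$. Write $F_I=\bigotimes_{c\in I}F_c$, and define $F_{I'}$ and $H_{I'}$ in the same way. Let $w$ be obtained from $x'$ by applying $H_c$ for all $c\in I\setminus\{a'\}$. Then $\norm{w}^2\preceq\norm{x'}^2\preceq\norm{\Delta}^2$, and
$$Y_{ijl}=\sum_{s,s'}x_{iss'}(F_I)_{js}(F_{I'})_{ls'},\qquad
Y'_{ijl}=\sum_{t,t'}(H_a)_{it}\,w_{tjt'}\,(H_{I'})_{lt'} .$$
Define matrices $P^{st}$ and $Q^{s'}$, with columns indexed by $t'$, by
$$P^{st}_{jt'}=(F_I)_{js}\,w_{tjt'},\qquad Q^{s'}_{lt'}=(F_{I'})_{ls'}(H_{I'})_{lt'} .$$
Expanding gives
\begin{equation}\label{eq:pairing}
\ip{W,Y\circ Y'}=\sum_{i,s,s',t}\bigl[x_{iss'}(H_a)_{it}\bigr]\cdot\ip{W_i,P^{st}(Q^{s'})^\top}.
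\end{equation}
We bound the sum of squares of each of the two factors. The row bound for $H_a$ gives
$$\sum_{i,s,s',t}x_{iss'}^2(H_a)_{it}^2\preceq4\rho\norm{x}^2\preceq4\rho\norm{\Delta}^2 .$$
The squared norm of a row of a Kronecker product is the product of the squared row norms. Hence
$$\sum_{s,t}\norm{P^{st}}^2\preceq(4\rho)^{|I|}\norm{w}^2,\qquad
\sum_{s'}\norm{Q^{s'}}^2\preceq(4\rho)^h\norm{H_{I'}}^2\preceq(4\rho)^hr^h .$$
Together with \eqref{eq:cert} and $|I|+h=k-1$, this gives
$$\sum_{i,s,s',t}\ip{W_i,P^{st}(Q^{s'})^\top}^2\preceq\lambda^2\Bigl(\sum_{s,t}\norm{P^{st}}^2\Bigr)\Bigl(\sum_{s'}\norm{Q^{s'}}^2\Bigr)\preceq\lambda^2(4\rho)^{k-1}r^h\norm{\Delta}^2 .$$
The middle expression has degree at most $6k-4$. Each of the $k-1$ row bounds raises the degree of the identity by at most two, so it stays below $8k$. The first claim now follows from Cauchy--Schwarz applied to \eqref{eq:pairing}.

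For the second claim, let $f_s$ and $g_{s'}$ be the columns of $F_I$ and $F_{I'}$. Then $\ip{W,Y}=\sum_{i,s,s'}x_{iss'}\ip{W_i,f_sg_{s'}^\top}$, and
$$\sum_{i,s,s'}\ip{W_i,f_sg_{s'}^\top}^2\preceq\lambda^2\norm{F_I}^2\norm{F_{I'}}^2\preceq\lambda^2r^{k-1}.$$
Cauchy--Schwarz applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Expand $\ip{W,\Delta\circ\Delta}=\sum_{J,J'}\ip{W,\Delta^J\circ\Delta^{J'}}$. Condition \eqref{eq:sample} says that $d\ge C\mu^kr^{k+h}\log^2n$.

\textbf{Step 1: Pairs with distinct modes.} Suppose $(J,J')$ is not of the form $(\{a\},\{a\})$. By Lemma~\ref{lem:factored} there are $a\ne a'$ such that $\Delta^J$ is $a$-factored and $\Delta^{J'}$ is $a'$-factored. By Lemmas~\ref{lem:bilinear} and~\ref{lem:cert}, w.h.p.\ these pairs together contribute at most $\pE\norm{\Delta}^2$ times
$$4^k\lambda(4\rho)^{k/2}r^{h/2}\ \lesssim\ \frac{\sqrt{d\,\mu^kr^{k+h}\log n}}{n^{k/2}}\ =\ p\sqrt{\frac{\mu^kr^{k+h}\log n}{d}} .$$
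The left side is at most $\theta p/2$ when $C$ is large.

\textbf{Step 2: The remaining pairs.} Fix $a$, and let $\Sigma_i=\{\omega:\omega_a=i\}$. The restriction of $\Delta^{\{a\}}$ to $\Sigma_i$ has the form $(\bigotimes_{j\ne a}U_j)x_i$, where $x_i$ is a polynomial vector and $\sum_i\norm{x_i}^2=\norm{\Delta^{\{a\}}}^2$. Let $u_\omega$ be the row of $\bigotimes_{j\ne a}U_j$ that corresponds to $\omega\in\Sigma_i$. Then
$$\ip{W,\Delta^{\{a\}}\circ\Delta^{\{a\}}}=\sum_ix_i^\top M_ix_i,\qquad M_i=\sum_{\omega\in\Sigma_i}W_\omega u_\omega u_\omega^\top .$$
The matrices $M_i$ do not involve the variables. We have $\norm{u_\omega}^2\le\rho^{k-1}$ and $\sum_{\omega\in\Sigma_i}u_\omega u_\omega^\top=I$. By Lemma~\ref{lem:bernstein}, w.h.p.\ for all $a$ and $i$,
$$\op{M_i}\lesssim\sqrt{p\rho^{k-1}\log n}+\rho^{k-1}\log n .$$
Moreover,
\begin{equation}\label{eq:rho}
\rho^{k-1}/p\le\rho^{k/2}/p=(\mu r)^{k/2}/d\le1/(C\log^2n).
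\end{equation}
So $\op{M_i}\le\theta p/2$ when $C$ is large. These $k$ pairs therefore contribute at most $(\theta p/2)\sum_a\pE\norm{\Delta^{\{a\}}}^2\le(\theta p/2)\pE\norm{\Delta}^2$. Adding the two steps proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For $\pE\in\cP$, write $\phi_\omega=\pE\Delta_\omega^2\ge0$ and $e^2=\pE\norm{\Delta}^2$. Define $\Xi\ge0$ by
$$\Xi^2=\sum_{\text{slices }\Sigma}\ \max\bigl\{\norm{\xi_B}^2:\ B\subseteq\Sigma\cap\Omega,\ |B|\le2b\bigr\}.$$
The next lemma is deterministic.

\begin{lemma}\label{lem:converge}
Let $0\le\eta\le1/(2304k)$ and $\Lambda\ge0$. Suppose every $\pE\in\cP$ satisfies
\begin{enumerate}
\item[(i)] $pe^2/2\le\phi(\Omega)\le3pe^2/2$;
\item[(ii)] $\phi(B)\le\eta pe^2$ for every $3b$-sparse $B\subseteq\Omega$;
\item[(iii)] $|\ip{\xi_\Omega,\pE\Delta}|\le\Lambda e$.
\end{enumerate}
Then Algorithm~\ref{alg} returns $\widehat T$ with $\norm{\widehat T-T}\le\delta+16\Lambda/p+48\sqrt{\eta/p}\;\Xi$.
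\end{lemma}
\begin{proof}
Let $\pE_0\in\cP$ be evaluation at $V_j=U_j$ and $G=0$. Its losses are $\zeta^{(0)}$. Let $\phi^{(t)}$ and $e_t$ correspond to $\pE_t$, so that $e_0=\norm{T}\le R$. Put $z=y-T$ on $\Omega$. Fix $t$, and abbreviate $S=S^{(t)}$ and $\zeta=\zeta^{(t)}$.

\textbf{Step 1: The surviving corruption.} Assign each $\omega\in S\cap\Gamma$ to a slice $\Sigma\ni\omega$ with $\omega\notin\mathrm{top}(\Sigma)$. A slice receives at most $b$ positions. If it receives any, then $\mathrm{top}(\Sigma)$ has exactly $2b$ positions. At least $b$ of them are clean, and each has loss at least that of every assigned position. A clean position has $\zeta_\omega\le2\phi^{(t)}_\omega+2\xi_\omega^2$, and every position lies in $k$ slices. By (i),
$$\zeta(S\cap\Gamma)\le\sum_\Sigma\zeta\bigl(\mathrm{top}(\Sigma)\setminus\Gamma\bigr)\le2k\,\phi^{(t)}(\Omega)+2\Xi^2\le3kpe_t^2+2\Xi^2 .$$
Also $z_\omega^2\le2\zeta_\omega+2\phi_\omega^{(t)}$ for every $\omega\in\Omega$. Hence $\norm{z_{S\cap\Gamma}}^2\le(6k+3)pe_t^2+4\Xi^2$, and
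\begin{equation}\label{eq:survive}
\norm{z_{S\cap\Gamma}}\le3\sqrt{kp}\,e_t+2\Xi .
\end{equation}

\textbf{Step 2: The least-squares step.} We have $X_\omega-y_\omega=\Delta_\omega-z_\omega$. Comparing the minimizer $\pE_{t+1}$ with evaluation at $X=T$ gives
$$\phi^{(t+1)}(S)\le2\ip{z_S,\pE_{t+1}\Delta}.$$
The set $\Omega\setminus S$ is $2b$-sparse. By (i) and (ii), the left side is at least $pe_{t+1}^2/4$.

For the right side, let $B=(\Omega\setminus S)\cup\Gamma$, which is $3b$-sparse. Then $z_S=\xi_\Omega+g$, where $g=z_{S\cap\Gamma}-\xi_B$ is supported on $B$. Summing over slices gives $k\norm{\xi_B}^2\le\frac32\Xi^2$, so $\norm{\xi_B}\le\Xi$. Since $(\pE_{t+1}\Delta_\omega)^2\le\phi^{(t+1)}_\omega$, conditions (ii), (iii) and the bound \eqref{eq:survive} give
$$\ip{z_S,\pE_{t+1}\Delta}\le\Lambda e_{t+1}+\bigl(3\sqrt{kp}\,e_t+3\Xi\bigr)\sqrt{\eta p}\;e_{t+1}.$$

\textbf{Step 3: Linear convergence.} Combining the two sides,
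$$e_{t+1}\le24\sqrt{k\eta}\;e_t+8\Lambda/p+24\sqrt{\eta/p}\;\Xi .$$
Here $24\sqrt{k\eta}\le1/2$. Iterating and applying \eqref{eq:round} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (i) holds w.h.p.\ by Theorem~\ref{thm:rip}. For (ii), let $Y$ be $a$-factored with array $x$, and let $x_i$ be the part of $x$ with mode-$a$ index $i$. Lagrange's identity and the row bounds give $Y_\omega^2\preceq(4\rho)^{k-1}\norm{x_{\omega_a}}^2$. For a $3b$-sparse set $B$, it follows that $\norm{Y_B}^2\preceq3b(4\rho)^{k-1}\norm{\Delta}^2$. By Lemma~\ref{lem:factored},
$$\phi(B)\le2^k\sum_J\pE\norm{(\Delta^J)_B}^2\le4^k\cdot3b(4\rho)^{k-1}e^2\le\eta pe^2,\qquad\eta=3\cdot16^k\,\epsilon(\mu r)^{k-1}.$$
For small $c$ we have $\eta\le1/(2304k)$. By (i) and Cauchy--Schwarz, (iii) holds with $\Lambda=\sqrt{3p/2}\,\norm{\xi_\Omega}$. Finally, $\Xi\le\sqrt k\norm{\xi_\Omega}$. Lemma~\ref{lem:converge} gives \eqref{eq:main}, because $16\sqrt{3/2}+1\le21$.
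\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}
\begin{proof}
We keep $\eta$ from the previous proof and improve the bounds on $\Lambda$ and $\Xi$. Let $K=C\sigma\sqrt{\log n}$. The tensor $W_\omega=K^{-1}\xi_\omega\mathbf 1\{\omega\in\Omega,\ |\xi_\omega|\le K\}$ is admissible, and w.h.p.\ $KW=\xi_\Omega$. Apply the second bound of Lemma~\ref{lem:bilinear} to each $\Delta^J$. By Lemma~\ref{lem:cert}, condition (iii) holds w.h.p.\ with
$$\Lambda=2^kK\lambda r^{(k-1)/2}\lesssim\sigma\log n\sqrt{dr^{k-1}} .$$

Next let $\tau=4\sigma^2\log(1/\epsilon)$. The inequality $x_+\le4\sigma^2\exp(x/(4\sigma^2))$ gives $\E(\xi_\omega^2-\tau)_+\lesssim\sigma^2\epsilon$. We also have
$$\Xi^2\le2bkn\tau+k\sum_{\omega\in\Omega}(\xi_\omega^2-\tau)_+ .$$
W.h.p.\ $|\Omega|\le2m$, and then $\E[\Xi^2\mid\Omega]\lesssim\sigma^2m\epsilon\log(1/\epsilon)$. For fixed $\Omega$, the quantity $\Xi$ is a seminorm of $\xi$ bounded by $\sqrt k\norm{\xi}$, so it is $\sqrt k$-Lipschitz. By Lemma~\ref{lem:gauss}, w.h.p.
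$$\Xi\lesssim\sigma\sqrt{m\epsilon\log(1/\epsilon)}+\sigma\sqrt{\log n}.$$
Substitute both bounds into Lemma~\ref{lem:converge} and divide by $n^{k/2}$. The term $\sigma\sqrt{\eta\log n/m}$ is absorbed by $\sigma\log n\sqrt{r^{k-1}/d}$, because $m\ge d$.
\end{proof}

\section{Proofs for Regular Factors}\label{app:regular}
In this section $\cP$ includes the constraints \eqref{eq:extra}. The true factors remain feasible, so Theorem~\ref{thm:rip} and Lemma~\ref{lem:converge} still apply. We need a rank-independent bound in condition (ii). We first prove one on the full tensor and then transfer it to the sample.

\subsection{Proof of Theorem~\ref{thm:regular}}
\begin{lemma}\label{lem:population}
Let $\beta\in(0,1)$ and let $B\subseteq[n]^k$ be $\beta n^{k-1}$-sparse. Then every $\pE\in\cP$ satisfies
$$\phi(B)\le2k^2\sqrt L\,\beta^{1/(2k-2)}\,e^2 .$$
\end{lemma}
\begin{proof}
Put $\gamma=\beta^{1/(k-1)}$ and $\alpha=2\sqrt{L\gamma}$.

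\textbf{Step 1: One fiber.} Fix a mode $j$ and drop it from the notation. Let $D\subseteq[n]$ with $|D|\le\gamma n$, and let $M=\sum_{i\in D}(v_iv_i^\top-I_r/n)$. By \eqref{eq:extra},
$$\norm{M}^2=\sum_{i\in D}\ip{z_i,\mathrm{vec}\,M}\preceq\sum_{i\in D}\Bigl(\frac L{2n}+\frac n{2L}\ip{z_i,\mathrm{vec}\,M}^2\Bigr)\preceq\frac{L\gamma}2+\frac12\norm{M}^2 .$$
So $\norm{M}^2\preceq L\gamma$. For a polynomial vector $x$, this gives
$$2x^\top Mx\preceq\sqrt{L\gamma}\,\norm{x}^2+\norm{Mx}^2/\sqrt{L\gamma}\preceq2\sqrt{L\gamma}\,\norm{x}^2 .$$
Therefore
\begin{equation}\label{eq:fiber}
\sum_{i\in D}(Vx)_i^2=\frac{|D|}n\norm{x}^2+x^\top Mx\preceq\alpha\norm{x}^2\equiv\alpha\norm{Vx}^2 .
\end{equation}
The same argument applies with $U$ in place of $V$.

\textbf{Step 2: From fibers to slices.} Call a function $\psi\ge0$ on $[n]^q$ \emph{spread} if, in every fiber, each subset of density at most $\gamma$ carries at most an $\alpha$ fraction of the mass of that fiber. We claim that every set $D\subseteq[n]^q$ of density at most $\gamma^q$ then carries at most a $q\alpha$ fraction of the total mass.

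The case $q=1$ is the definition. For $q>1$, consider the fibers in the last direction. The part of $D$ in fibers where $D$ has density at most $\gamma$ carries at most an $\alpha$ fraction. The other fibers are indexed by a subset of $[n]^{q-1}$ of density at most $\gamma^{q-1}$. The fiber sums of $\psi$ form a sum of spread functions on $[n]^{q-1}$, which is spread. By induction, these other fibers carry at most a $(q-1)\alpha$ fraction.

\textbf{Step 3: Decomposition.} For $a\in[k]$, let $Y^a=\Pi_1\cdots\Pi_{a-1}\Pi_a^\perp\Delta$, and let $Y^0=\Delta^\emptyset$. These $k+1$ tensors are orthogonal and sum to $\Delta$. For $a\ge1$, the tensor $Y^a$ equals the same projection of $X$. Its mode-$j$ fibers therefore have the form $U_jx$ for $j<a$ and $V_jx$ for $j>a$. By \eqref{eq:fiber}, the function $\omega\mapsto\pE(Y^a_\omega)^2$ is spread on each mode-$a$ slice. The same holds for $Y^0$ on each mode-$1$ slice. Step 2 with $q=k-1$ gives $\pE\norm{Y^a_B}^2\le(k-1)\alpha\,\pE\norm{Y^a}^2$. Hence
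$$\phi(B)\le(k+1)\sum_{a=0}^k\pE\norm{Y^a_B}^2\le k^2\alpha e^2 ,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $\beta,\theta\in(0,1)$ be constants to be chosen. Let $\mathcal K$ be the set of normalized tensors $\phi/e^2$, over all $\pE\in\cP$ with $e>0$. This set does not depend on $\Omega$. For $\psi\in\mathcal K$, define thresholds
$$\tau_\omega=\frac1{\beta n^{k-1}}\sum_{\text{slices }\Sigma\ni\omega}\psi(\Sigma).$$

\textbf{Step 1: Truncation.} By Markov's inequality, the set $\{\omega:\psi_\omega>\tau_\omega\}$ is $\beta n^{k-1}$-sparse. Lemma~\ref{lem:population} gives $\sum_\omega(\psi_\omega-\tau_\omega)_+\le2k^2\sqrt L\beta^{1/(2k-2)}$. Let $\chi_\omega=\mathbf 1\{\omega\in\Omega\}$ and
$$Z=\sup_{\psi\in\mathcal K}\Bigl|\sum_\omega(\chi_\omega-p)(\psi_\omega-\tau_\omega)_+\Bigr| .$$
For every $3b$-sparse $B\subseteq\Omega$ we have $\tau(B)\le3kb/(\beta n^{k-1})$, and so
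\begin{equation}\label{eq:transfer}
\psi(B)\le\tau(B)+\sum_{\omega\in\Omega}(\psi_\omega-\tau_\omega)_+\le\frac{3k\epsilon p}\beta+2k^2\sqrt L\,\beta^{1/(2k-2)}p+Z .
\end{equation}

\textbf{Step 2: Concentration.} Let $W_\omega=s_\omega\chi_\omega$, where the $s_\omega$ are independent uniform signs. This tensor is admissible. Put $Z'=\sup_{\psi\in\mathcal K}|\ip{W,\psi-\tau}|$. By Theorem~\ref{thm:rip}, w.h.p.\ $|\ip{W,\psi}|\le\theta p$ for all $\psi\in\mathcal K$. By Lemma~\ref{lem:bernstein}, w.h.p.\ for all $\psi\in\mathcal K$,
$$|\ip{W,\tau}|\le\frac{k\max_\Sigma|W(\Sigma)|}{\beta n^{k-1}}\lesssim\frac{\sqrt{pn^{k-1}\log n}+\log n}{\beta n^{k-1}} .$$
Since $pn^{k-1}\ge d\ge C\log^2n$, we get $|\ip{W,\tau}|\le\theta p$ when $C$ is large. Thus, for any constant $A'$ and large enough $C$, we have $\Pr[Z'>2\theta p]\le n^{-A'}$. Also, $Z'\le1+k/\beta$ always.

Apply Lemma~\ref{lem:contraction} with $\Phi(x)=(x-2\theta p)_+$, together with Markov's inequality:
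$$\Pr[Z>12\theta p]\le\frac{\E\Phi(Z/4)}{\theta p}\le\frac{\E\Phi(Z')}{\theta p}\le\frac{(1+k/\beta)\,n^{-A'}}{\theta p} .$$
As $p\ge n^{-k/2}$, a large $A'$ shows that $Z\le12\theta p$ w.h.p.

\textbf{Step 3: Choice of constants.} Choose $\beta$ and $\theta$, and then $c$, so that each of the three terms on the right of \eqref{eq:transfer} is at most $p/(3\cdot2304k)$. Condition (ii) of Lemma~\ref{lem:converge} then holds with $\eta=1/(2304k)$; it is trivial when $e=0$. Conditions (i) and (iii), and the bound on $\Xi$, are as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:haar}}
\begin{proof}
The sample condition and $m\le n^k$ give $r^{k+h}\le n^{k/2}$. For $k\ge3$ this implies $r\le n^{2/5}$. By Lemma~\ref{lem:haar}, w.h.p.\ every $U_j$ is $48$-regular and is incoherent with $\mu r\lesssim r+\log n$. Condition on $T$ and apply Theorem~\ref{thm:regular}.
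\end{proof}

\section{Proofs for the Limits of Recovery}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $s=\lceil1/\rho\rceil\le2n/(\mu r)$, so that $rs\le n$. Let $u_1,\dots,u_r$ be the normalized indicators of disjoint subsets of $[n]$ of size $s$. The tensors $\pm u_1^{\otimes k}+\sum_{i\ge2}u_i^{\otimes k}$ are $(\mu,r)$-incoherent. They differ in at most $s^{k-1}$ positions of each slice. By \eqref{eq:rho}, $ps^{k-1}\ge C\log^2n$. So w.h.p.\ at most $2ps^{k-1}\le\epsilon pn^{k-1}$ of these positions are observed in each slice. The adversary overwrites all of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:xor}]
The tensor $T=x^{\otimes k}$ is $(1,1)$-incoherent. The number of flipped labels in a slice is binomial with mean $\epsilon pn^{k-1}/2$, so w.h.p.\ it is at most $b$ in every slice. The instance then satisfies Definition~\ref{def:model}. Taking signs of $\widehat T$ gives $T$, and the entries $T_{(i,1,\dots,1)}$ give $\pm x$.
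\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collision}]
Call an observed position \emph{paired} if it shares a fiber with another observed position. Setting all paired labels to zero makes the three Gram matrices diagonal. It suffices to show that w.h.p.\ each slice has $O(p^2n^3+\log n)$ paired positions.

Fix a slice. The $n^2$ fibers that cross it are disjoint, and each makes its position in the slice paired with probability at most $p^2n$. Lemma~\ref{lem:bernstein} gives the bound for these. In each of the other two directions, the slice consists of $n$ disjoint fibers. Each holds $N\sim\mathrm{Bin}(n,p)$ observations, and
$$\E\exp\bigl(N\mathbf 1\{N\ge2\}\bigr)\le1+\sum_{j\ge2}\frac{(3pn)^j}{j!}\le1+9p^2n^2 .$$
By independence and Markov's inequality, these fibers contribute more than $9p^2n^3+C\log n$ paired positions with probability at most $n^{-C}$. A union bound over the slices finishes the proof.
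\end{proof}

\section{Probability Theory}\label{app:prob}
\subsection{A Certificate for Sparse Random Tensors}
\begin{lemma}\label{lem:cert}
Let $W$ be admissible and $d\ge\log^2n$. Then w.h.p.\ $W$ is $\lambda$-certified with $\lambda^2\lesssim d\log n$.
\end{lemma}
\begin{proof}
The number of splits is constant, so we fix one.

\textbf{Step 1: Even order.} The matrix $M=[W_1\ \cdots\ W_n]$ has size $n^{k/2}\times n^{k/2}$. Lemma~\ref{lem:bernstein}, applied to its entries, gives $\op{M}^2\lesssim d\log n$ w.h.p. Then
$$\sum_i\ip{W_i,PQ^\top}^2=\sum_i\ip{W_i^\top P,Q}^2\preceq\norm{M^\top P}^2\norm{Q}^2\preceq\op{M}^2\norm{P}^2\norm{Q}^2,$$
and neither inequality uses the constraints.

\textbf{Step 2: Odd order, reduction to a spectral norm.} Now each $W_i$ is $N\times N$ with $N=n^h$, and $d=pN\sqrt n$. Let $M=\sum_iW_i\otimes W_i^\top$. Then
$$\sum_i\ip{W_i,PQ^\top}^2=\ip{P\otimes Q,\,M(Q\otimes P)}\preceq\frac{\op{M}}2\bigl(\norm{P\otimes Q}^2+\norm{Q\otimes P}^2\bigr)=\op{M}\norm{P}^2\norm{Q}^2,$$
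again without the constraints. It remains to show that $\op{M}\lesssim d\log n$.

Let $E_u$, for $u\in[N]^2$, be the matrix units. Write $W_i\otimes W_i^\top=D_i+Y_i$, where
$$D_i=\sum_uW_{iu}^2\,E_u\otimes E_u^\top,\qquad Y_i=\sum_{u\ne v}W_{iu}W_{iv}\,E_u\otimes E_v^\top .$$
The matrix $\sum_iD_i$ has at most one nonzero entry in each row and column. Its spectral norm is $\max_u\sum_iW_{iu}^2$, which w.h.p.\ is $O(np+\log n)=O(d)$.

\textbf{Step 3: Odd order, the off-diagonal part.} The $Y_i$ are independent and centered, and $\op{Y_i}\le\op{W_i}^2+1$. Let $s\le p$ be the variance of an entry of $W$. Then
$$\E Y_iY_i^\top=s^2\sum_{u\ne v}\bigl(E_uE_u^\top\otimes E_v^\top E_v+E_uE_v^\top\otimes E_v^\top E_u\bigr).$$
The second term is nonzero only if $u$ and $v$ share both a column and a row, so it vanishes. The first terms sum to a diagonal matrix with entries at most $N^2$. Thus $\op{\E Y_iY_i^\top}\le p^2N^2$, and the same holds for $\E Y_i^\top Y_i$. The variance parameter of $\sum_iY_i$ is at most $np^2N^2=d^2$.

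By Lemma~\ref{lem:bernstein}, for any constant $A'$ there is $K\lesssim pN\log n+\log^2n$ with $\Pr[\op{Y_i}>K]\le n^{-A'}$. Let $Y_i'=Y_i\mathbf 1\{\op{Y_i}\le K\}$. W.h.p.\ $Y_i'=Y_i$ for all $i$. Since $\op{Y_i}\le N^2+1$ always, a large $A'$ gives $\op{\E Y_i'}\le1/n$. Truncating and centering do not increase the variance parameter. Applying Lemma~\ref{lem:bernstein} to $Y_i'-\E Y_i'$, w.h.p.
$$\Bigl\lVert\sum_iY_i\Bigr\rVert_{\mathrm{op}}\lesssim d\sqrt{\log n}+\frac{d\log^2n}{\sqrt n}+\log^3n\lesssim d\log n .$$
This proves the lemma.
\end{proof}

\subsection{Random Subspaces}
\begin{lemma}\label{lem:haar}
Let $r\le n^{2/5}$ with $n$ large, and let $U$ be an orthonormal basis of a uniformly random $r$-dimensional subspace of $\R^n$. Then w.h.p.\ $U$ is $48$-regular, and its rows have squared norm $O((r+\log n)/n)$.
\end{lemma}
\begin{proof}
Neither property depends on the choice of basis. We may thus take $U=H(H^\top H)^{-1/2}$, where $H$ has independent rows $g_i\sim\mathcal N(0,I_r)$. By Lemma~\ref{lem:gauss}, w.h.p.\ $\lambda_{\min}(H^\top H)\ge n/4$ and $\max_i\norm{g_i}^2\le K$, where $K=C(r+\log n)$. This gives the row bound.

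Let $w_i=\mathrm{vec}(g_ig_i^\top-I_r)$, so that $\op{\E w_iw_i^\top}\le2$. The matrices $Y_i=w_iw_i^\top\mathbf 1\{\norm{g_i}^2\le K\}$ satisfy $\op{Y_i}\le2K^2$, $\op{\E Y_i}\le2$ and $\op{\E Y_i^2}\le4K^2$. By Lemma~\ref{lem:bernstein}, w.h.p.
$$\Bigl\lVert\sum_iw_iw_i^\top\Bigr\rVert_{\mathrm{op}}\le2n+O\bigl(K\sqrt{n\log n}+K^2\log n\bigr)\le3n .$$
Given $M$, let $M'=(H^\top H)^{-1/2}M(H^\top H)^{-1/2}$. Then $u_i^\top Mu_i=g_i^\top M'g_i$ and $\norm{M'}\le4\norm{M}/n$. The average of $u_i^\top Mu_i$ over $i$ is $\tr(M)/n$, and the average minimizes the sum of squared deviations. Therefore
$$\sum_i\Bigl(u_i^\top Mu_i-\frac{\tr M}n\Bigr)^2\le\sum_i\bigl(g_i^\top M'g_i-\tr M'\bigr)^2\le3n\norm{M'}^2\le\frac{48}n\norm{M}^2 ,$$
so $U$ is $48$-regular.
\end{proof}

\section{Mathematical Tools}\label{app:tools}
\begin{lemma}[Matrix Bernstein; Theorem 1.6 in \cite{Tropp12}]\label{lem:bernstein}
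Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\op{Y_i}\le K$. Let $v=\max\{\op{\sum_i\E Y_iY_i^\top},\op{\sum_i\E Y_i^\top Y_i}\}$. Then
$$\Pr\Bigl[\Bigl\lVert\sum_iY_i\Bigr\rVert_{\mathrm{op}}\ge t\Bigr]\le(d_1+d_2)\exp\Bigl(-\frac{t^2/2}{v+Kt/3}\Bigr).$$
In particular, if $d_1,d_2\le n^k$, then w.h.p.\ $\op{\sum_iY_i}\lesssim\sqrt{v\log n}+K\log n$.
\end{lemma}

\begin{lemma}[Symmetrization and contraction; Section 6.1 and Theorem 4.12 in \cite{LT91}]\label{lem:contraction}
Let $\chi_\omega$ be independent Bernoulli$(p)$ variables, and let $s_\omega$ be independent uniform signs. Let $\mathcal F$ be a bounded set of tensors, and let $\Phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. Then
$$\E\,\Phi\Bigl(\frac14\sup_{f\in\mathcal F}\Bigl|\sum_\omega(\chi_\omega-p)(f_\omega)_+\Bigr|\Bigr)\le\E\,\Phi\Bigl(\frac12\sup_{f\in\mathcal F}\Bigl|\sum_\omega s_\omega\chi_\omega(f_\omega)_+\Bigr|\Bigr)\le\E\,\Phi\Bigl(\sup_{f\in\mathcal F}\Bigl|\sum_\omega s_\omega\chi_\omega f_\omega\Bigr|\Bigr).$$
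\end{lemma}

\begin{lemma}[Proposition 5.34 and Corollary 5.35 in \cite{Ver12}]\label{lem:gauss}
If $g$ is a standard Gaussian vector and $f$ is $K$-Lipschitz, then $\Pr[f(g)>\E f(g)+t]\le\exp(-t^2/(2K^2))$. If $H$ is an $n\times r$ standard Gaussian matrix, then its least singular value is at least $\sqrt n-\sqrt r-t$ with probability at least $1-2\exp(-t^2/2)$.
\end{lemma}

\end{document}
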